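# ENTROPY OF THE BALANCED BINOMIAL: A SHORT PROOF FROM THE BETA INTEGRAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S_n$ be the number of heads in $n$ independent tosses of a fair coin. The main theorem of Mumme's report on the linear associator states that $H(S_n)-\frac12\log_2(\pi en/2)$ tends to zero. We give a short, self-contained proof, which shows that the difference is less than $(\log_2 e)/n$ in absolute value for every $n\ge1$. One substitution in the beta integral bounds all the binomial probabilities by a normal curve of nearly unit mass. This single comparison bounds the entropy from both sides. The proof uses no Stirling or Wallis formula, limit theorem, truncation of tails, or moment beyond the second. Even and odd $n$ are treated together.

## Chapter 1. Introduction

Each weight of a linear associator that stores independent, uniformly random $\pm1$-vectors is a sum of independent fair signs. Mumme [9] bounds the storage of such a memory by adding up the entropies of its weights, and so needs the entropy of a binomial random variable (r.v.). This is supplied by his main theorem [9, Appendix A, Theorem 1, restated as Theorem 11], which is relation (1.2) below.

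**Theorem 1:** Let $S_n$ be the sum of $n$ independent r.v.'s, each equal to 0 or 1 with probability $1/2$. For every $n\ge1$,

$$\left|H(S_n)-\tfrac12\log_2(\pi en/2)\right|<\frac{\log_2e}{n}.\tag{1.1}$$

In particular,

$$\lim_{n\to\infty}\left(H(S_n)-\tfrac12\log_2(\pi en/2)\right)=0.\tag{1.2}$$

The limit is well known, as are estimates sharper than (1.1). The contribution of this paper is the proof.

### 1.1. Earlier Proofs

The argument in [9] cuts the tails from both the binomial sum and the normal integral, discretizes the integral, and compares the remaining terms. It takes four lemmas and five propositions. Chang and Weldon [4] had earlier bounded the same entropy in their study of the adder channel. Full asymptotic expansions were found by Knessl [7] and by Jacquet and Szpankowski [6]. Adell, Lekuona and Yu [1] give explicit bounds to every order.

The closest work, and the simplest earlier proof known to us, is that of Gavalakis and Kontoyiannis [5, Proposition 3.1]. Their upper bound is the maximum-entropy inequality of Massey [8]. Their lower bound is written out for even $n$ and has four steps:

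1. Express each probability as the central one times Feller's product.
2. Estimate the product by a Gaussian factor with a cubic error in the exponent.
3. Estimate the central probability by Robbins' form of Stirling's formula.
4. Take logarithms and average, controlling the cubic error by a third absolute moment.

The resulting error is $4/\sqrt n$ nats for $n\ge2$.

Agievich [2] proves a Gaussian upper bound on the binomial probabilities that has no cubic term, and it could serve in place of our Lemma 2. Its proof starts from an estimate of Szabados [10] and continues with a study of derivatives and a separate argument for odd $n$. Cerf [3] proves the de Moivre–Laplace theorem without Stirling's formula.

### 1.2. Method of the Proof

We keep from [5] the idea of averaging the logarithm of a pointwise Gaussian bound. What changes is the source of that bound. The *reciprocal* of a binomial probability is the integral of a positive function, and after a change of variable this function lies above a Gaussian. Integrating gives the normal shape and its constant at the same time. This replaces steps 1–3 and leaves no cubic error for step 4.

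The individual tools are classical. Comparing a beta integral with a normal integral goes back to Laplace, and inequality (2.3) is familiar from the Chernoff–Hoeffding bound. Lemma 3 uses the averaging over unit intervals that underlies Massey's inequality. We have not seen the beta integral used in this way to prove Theorem 1.

## Chapter 2. Notation and Identities

Fix $n\ge1$ and put $p_k=2^{-n}\binom nk$ for $k=0,1,\dots,n$. The r.v. $S_n$ has mean $n/2$ and variance $n/4$. We write $H$ for entropy in bits, and

$$h_n=-\sum_{k=0}^np_k\ln p_k=\frac{H(S_n)}{\log_2e}$$

for the entropy of $S_n$ in nats. The normal density with mean $n/2$ and variance $(n+2)/4$ is

$$\phi(x)=\sqrt{\frac{2}{\pi(n+2)}}\,\exp\left(-\frac{(2x-n)^2}{2(n+2)}\right).$$

Besides Jensen's inequality for the logarithm, we need three facts from calculus:

$$\int_0^1t^k(1-t)^{n-k}\,dt=\frac{k!\,(n-k)!}{(n+1)!},\tag{2.1}$$

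$$\int_{-\infty}^{\infty}e^{as-bs^2/2}\,ds=\sqrt{2\pi/b}\;e^{a^2/(2b)}\qquad(a\in\mathbf R,\ b>0),\tag{2.2}$$

$$\cosh s\le e^{s^2/2}\qquad(s\in\mathbf R).\tag{2.3}$$

The first follows by repeated integration by parts, and the second by completing the square. For the third, compare Taylor coefficients using $(2j)!\ge2^jj!$.

## Chapter 3. Evaluation of the Binomial Entropy

We show that $\phi$ nearly dominates the binomial probabilities, and that its values at the integers sum to little more than one. The theorem follows from these two facts.

### 3.1. Normal Bound on the Binomial Probabilities

**Lemma 2:** For $k=0,1,\dots,n$,

$$p_k\le\frac{n+2}{n+1}\,\phi(k).$$

**Proof:** In (2.1) substitute $t=(1+\tanh s)/2$, so that

$$2t=\frac{e^s}{\cosh s},\qquad 2(1-t)=\frac{e^{-s}}{\cosh s},\qquad dt=\frac{ds}{2\cosh^2s}.$$

Then (2.3) and (2.2) give

$$\frac1{p_k}=\frac{n+1}2\int_{-\infty}^{\infty}\frac{e^{(2k-n)s}}{\cosh^{n+2}s}\,ds\;\ge\;\frac{n+1}2\int_{-\infty}^{\infty}e^{(2k-n)s-(n+2)s^2/2}\,ds=\frac{n+1}{(n+2)\,\phi(k)}.\qquad\blacksquare$$

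### 3.2. Total Mass of the Normal Bound

**Lemma 3:** $\displaystyle\sum_{k=0}^n\phi(k)\le e^{1/(6(n+2))}$.

**Proof:** The function $\ln\phi$ is a quadratic with leading coefficient $-2/(n+2)$. On $[-1/2,1/2]$ the averages of $u$ and $u^2$ are $0$ and $1/12$. By Jensen's inequality,

$$\ln\int_{-1/2}^{1/2}\phi(k+u)\,du\;\ge\;\int_{-1/2}^{1/2}\ln\phi(k+u)\,du=\ln\phi(k)-\frac1{6(n+2)}.$$

Exponentiate, sum over $k$, and use $\int_{\mathbf R}\phi=1$. $\blacksquare$

### 3.3. Proof of the Main Theorem

**Proof of Theorem 1:** Let $\delta=\sum_{k=0}^np_k\ln(\phi(k)/p_k)$. Lemma 2 bounds $\delta$ from below. Jensen's inequality and Lemma 3 bound it from above:

$$-\frac1{n+1}\le\ln\frac{n+1}{n+2}\le\delta\le\ln\sum_{k=0}^n\phi(k)\le\frac1{6(n+2)}.\tag{3.1}$$

Since $E(2S_n-n)^2=n$, we also have the exact value

$$\delta=h_n-\frac12\ln\frac{\pi(n+2)}2-\frac n{2(n+2)}.$$

Rearranging,

$$h_n-\frac12\ln\frac{\pi en}2=\delta+\left[\frac12\ln\left(1+\frac2n\right)-\frac1{n+2}\right].\tag{3.2}$$

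The inequalities $y/(1+y)\le\ln(1+y)\le y$, with $y=2/n$, place the bracket between $0$ and $\frac1n-\frac1{n+2}$. By (3.1), the right-hand side of (3.2) therefore lies strictly between $-1/n$ and $1/n$. Multiplying by $\log_2e$ gives (1.1), and (1.2) follows. $\blacksquare$

## Chapter 4. Consequence for Storage Capacity

Because (1.1) holds for every $n$, the upper bound on storage in [9] takes an explicit form for memories of any size. The deduction is Mumme's. We include it to show where the theorem enters.

**Corollary:** Let $\mathbf F$ and $\mathbf G$ be matrices of sizes $n_I\times M$ and $n_O\times M$, with $M\ge1$, whose entries are all independent fair signs. Let $\mathbf W=\mathbf G\mathbf F^T$, which has $N=n_In_O$ weights. If the retrieved data $\mathbf G'$ are any function of $\mathbf W$ and $\mathbf F$, then

$$I(\mathbf G';\mathbf G)\le H(\mathbf W)<\frac N2\log_2\frac{\pi eM}2+\frac{N\log_2e}M.$$

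**Proof:** Since $\mathbf F$ and $\mathbf G$ are independent,

$$I(\mathbf G';\mathbf G)\le I(\mathbf W,\mathbf F;\mathbf G)=I(\mathbf W;\mathbf G\mid\mathbf F)\le H(\mathbf W).$$

Each weight is distributed as $2S_M-M$, so subadditivity of entropy gives $H(\mathbf W)\le N\,H(S_M)$. Now apply (1.1). $\blacksquare$

## Chapter 5. Summary

### 5.1. Contributions

Mumme's main theorem has been proved in full, for both parities of $n$ and with an explicit error bound. The only estimate of binomial coefficients in the proof is the one-line computation of Lemma 2. Jensen's inequality and the variance do the rest. The proof is shorter than that of [5] and has fewer prerequisites, and it improves the error obtained there from $4/\sqrt n$ to $1/n$ nats.

### 5.2. Limitations

Like the theorem in [9], Theorem 1 concerns fair trials only. Its error bound is less precise than the expansions in [1, 6, 7], and it does not address whether the convergence is monotone. The corollary is only an upper bound. We make no claim about the further approximation in [9] that treats the weights as independent.
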